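# Optimal rates for equilibrium problems on convex sets of entropy exponent less than two in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a compact convex subset of a Hilbert space whose metric entropy has order $\delta^{-\gamma}$, $0<\gamma<2$. We determine the best worst-case error of deterministic methods which know $C$ and are charged only for their $N$ oracle calls. Its order is $N^{-1/2-1/\gamma}$ for common solutions of a monotone equilibrium problem and a nonexpansive fixed point problem, $N^{-1-1/\gamma}$ for the equilibrium problem alone with bounded proximal parameters, and $N^{-2-2/\gamma}$ for smooth convex minimization. The first two errors are residuals, and they are attained by methods converging strongly to the viscosity solution. For $\gamma>2$ the upper bounds persist, but the entropy no longer determines the optimal rates.

## 1. Introduction and preliminaries

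In what follows, $H$ is a real Hilbert space and $C$ is a nonempty compact convex subset of $H$. Given $\phi:C\times C\to\mathbb R$, we write $EP(\phi)$ for the set of points $x\in C$ which solve the equilibrium problem
$$\phi(x,y)\ge0,\qquad\forall y\in C.\tag{1.1}$$
The resolvent of $\phi$ is denoted by $T_r$ (see Lemma 1.1), and $F(T)$ is the fixed point set of a mapping $T$.

A *method with $N$ calls* knows $C$, makes at most $N$ calls to an oracle, and outputs a point $x\in C$. It is deterministic, each call may depend on the earlier answers, and other computations are not counted.

**Three problems connected with (1.1)**

(1) *Common solutions.* The data are $\phi$, satisfying (A1)–(A4) below, and a nonexpansive mapping $T:C\to H$ with $\Omega:=F(T)\cap EP(\phi)\ne\emptyset$. A call returns a value of $T$, or of $T_r$ for a chosen $r>0$. The error is $\max\{\|x-Tx\|,\|x-T_1x\|\}$.

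(2) *The equilibrium problem alone.* Here $\phi$ satisfies (A1)–(A4) and $\Omega:=EP(\phi)$. This covers monotone variational inequalities and convex-concave saddle point problems. A call returns a value of $T_r$ for a chosen $r\in(0,1]$, and the error is $\|x-T_1x\|$. Some bound on $r$ is needed, since otherwise one call gives an arbitrarily small error.

(3) *Smooth convex minimization.* Here $\phi(x,y)=h(y)-h(x)$, where $h:H\to\mathbb R$ is convex with a $1$-Lipschitz gradient. A call returns $h$ and $\nabla h$ at a point of $C$. The error is $h(x)-\min_Ch$.

Iterative methods for the first two problems were developed by Combettes and Hirstoaga [4] and by Takahashi and Takahashi [21]. Our starting point is the paper [23]. For a contraction $f$, and under conditions on the parameters, it proves that the scheme
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)Tu_n\tag{1.2}$$
converges strongly to the *viscosity solution* $x_*=P_\Omega f(x_*)$. It gives no rate.

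The classical rates describe two extreme situations. If only the diameter of $C$ is used, averaging gives the order $N^{-1/2}$ in problem (1), Halpern's iteration and the accelerated proximal method give $N^{-1}$ in problem (2) [8, 11], and Nesterov's method gives $N^{-2}$ in problem (3) [17]. The last two orders are optimal in that setting [16, 18], and Jang and Ryu [7] recently showed that derivatives do not accelerate the computation of fixed points. At the other extreme, in finite dimension, cutting plane methods converge geometrically [16, 20].

Many constraint sets in function spaces lie between these extremes. For smooth minimization over $\ell_p$ balls, Guzmán [6] asked whether a small feasible set can be exploited; no priority is claimed here for those particular sets. We study this question for general convex sets and for all three problems.

Let $\operatorname{Ent}(X,\delta)$ be the logarithm of the least number of closed balls of radius $\delta$, with centres in $X$, which cover $X$. We consider the following conditions, with $b_1,b_2,\gamma>0$:

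(E1) $\operatorname{Ent}(C,\delta)\le b_1\delta^{-\gamma}$ for all $\delta>0$;

(E2) $\operatorname{Ent}(C,\delta)\ge b_2\delta^{-\gamma}$ for all sufficiently small $\delta>0$.

The purpose of this paper is to show that, under (E1) and (E2) with $\gamma<2$, the number $\gamma$ alone determines the optimal rate of each problem. No symmetry, smoothness or coordinate structure of $C$ is required. The restriction on $\gamma$ matters: the conclusion is false for every $\gamma>2$. The exact rates for $\gamma=2$ are not settled here.

For example, the unit ball of the Sobolev space $W^{s,p}([0,1]^d)$, $1<p<\infty$, $s>d/2$, has $\gamma=d/s<2$ in $L^2$ [2]. The set of nondecreasing functions $[0,1]\to[0,1]$ has $\gamma=1$ in $L^2$, so that its three optimal rates are $N^{-3/2}$, $N^{-2}$ and $N^{-4}$.

Our upper bounds rest on an infinite-dimensional centre of gravity method, in which a variant of the Wills functional replaces the volume. Volumes of parallel bodies were used as potentials for search problems by Liu, Paes Leme and Schneider [12], and Mourtada [15] related the Wills functional to entropy and local Gaussian widths. We combine this method with the cuts for contractions of [20], with the recursive regularization of Allen-Zhu [1], and with the accelerated level technique of Lan [10]. The lower bounds use the Gaussian projection idea of Milman and Pisier [14, 19] and resisting oracles in the manner of [16, 17, 18]. A new chain operator is needed in problem (2), because the resolvent involves the constraint $C$.

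We now fix notation and collect the known results that we use.

The metric projection onto $Q$ is $P_Q$, and $B(c,R)$ is a closed ball. The letters $K,k$ denote positive constants depending only on $C$, $\gamma$ and $f$; they may change from line to line. For a finite set $X$ put
$$w(X)=\mathbb E\max_{x\in X}\langle x,g\rangle,$$
where $g$ is a standard Gaussian vector of a finite-dimensional subspace containing $X$. For other sets take the supremum over finite subsets. This *Gaussian width* is unchanged by translations and by taking convex hulls. Note also that $X\subset Y$ implies $\operatorname{Ent}(X,2\delta)\le\operatorname{Ent}(Y,\delta)$.

The conditions on $\phi$ are the usual ones. For all $x,y,z\in C$:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** [3, 4]. *Under (A1)–(A4), for $r>0$ and $x\in H$ there is exactly one point $z=T_rx\in C$ with*
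$$r\phi(z,y)+\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(\phi)$ is closed and convex.*

As $C$ is compact, $EP(\phi)\ne\emptyset$ by Schauder's theorem.

**Lemma 1.2** [11]. *Let $G:C\to C$ be nonexpansive, $z\in F(G)$, $y_0\in C$ and $y_{i+1}=\frac1{i+2}y_0+\frac{i+1}{i+2}Gy_i$. Then*
$$\|y_m-z\|\le\|y_0-z\|,\qquad\|y_m-Gy_m\|\le\frac{2\|y_0-z\|}{m+1}.$$

**Lemma 1.3** (Prékopa, Grünbaum; see [13]). *In finite dimension, integrating a log-concave function over some of its variables gives a log-concave function. For a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.*

**Lemma 1.4** (McMullen; see [22]). *If $\Pi$ is a nonempty compact convex subset of a $d$-dimensional Euclidean space $E$, then*
$$W(\Pi):=\pi^{-d/2}\int_Ee^{-\operatorname{dist}(\xi,\Pi)^2}d\xi\le e^{\sqrt2\,w(\Pi)}.$$

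**Lemma 1.5** (Sudakov, Dudley; see [19]). *With absolute constants, every compact $X\subset H$ and every $\delta>0$ satisfy*
$$k\delta\sqrt{\operatorname{Ent}(X,\delta)}\le w(X)\le K\int_0^{\operatorname{diam}X}\sqrt{\operatorname{Ent}(X,u)}\,du.$$

**Lemma 1.6** [5]. *Let $X\subset B(0,R)\subset\mathbb R^d$ be finite, and let $G$ be a $d\times m$ matrix with independent standard Gaussian entries. Then*
$$\mathbb E\min_{\|u\|=1}\max_{x\in X}\langle Gu,x\rangle\ge w(X)-R\sqrt m,\qquad\mathbb E\|G\|\le\sqrt d+\sqrt m.$$

## 2. Main results

We begin with the methods and then show that they cannot be improved.

**Theorem 2.1.** *Let $C$ satisfy (E1) with $\gamma\ne2$, and let $f:H\to H$ be a contraction with constant $\alpha\in(0,1)$. For every $N\ge1$ there are methods with $N$ calls whose errors in problems (1), (2) and (3) are, for all data, at most*
$$KN^{-1/2-1/\gamma},\qquad KN^{-1-1/\gamma},\qquad KN^{-2-2/\gamma},\tag{2.1}$$
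*respectively. In problems (1) and (2), for fixed data, the outputs converge strongly as $N\to\infty$ to $x_*=P_\Omega f(x_*)$.*

**Proof.** All three methods are driven by one auxiliary procedure. A *rule* names points $x_1,x_2,\ldots\in C$. After naming $x_i$ it receives a unit vector $v_i$, and $x_{i+1}$ may depend on $v_1,\dots,v_i$. Call the first $n$ rounds *$\sigma$-consistent* if some $z\in C$ satisfies
$$\langle v_i,z-x_i\rangle\ge\sigma,\qquad i=1,\dots,n.$$
Let $n(\sigma)$ be the least $n$ such that some rule admits no $n$ rounds that are $\sigma$-consistent. We fix such a rule and call it the *$\sigma$-rule*. Put
$$\kappa=\frac{2\gamma}{2+\gamma},\qquad L=\max_{x\in C}\|f(x)-x\|,$$
so that $1/\kappa=1/2+1/\gamma$. The proof has seven steps.

**(I)** *Let $\Pi$ be a polytope with $\operatorname{dist}(x,\Pi)\le\delta$ for all $x\in C$. Then*
$$n(2\sigma)\le1+4\Big(\log W(\Pi/\sigma)+\frac{\delta^2}{\sigma^2}\Big).\tag{2.2}$$

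By scaling we may take $\sigma=1$. Let $E\supset\Pi$ be a subspace of finite dimension $d\ge1$. For $\xi\in E$ and $z\in H$ put
$$\psi(\xi,z)=\min_{y\in\Pi}\big(\|\xi-y\|^2+\|z-y\|^2\big)=\tfrac12\|z-\xi\|^2+2\operatorname{dist}\Big(\frac{\xi+z}2,\Pi\Big)^2.$$
This function is jointly convex, and strongly convex in $z$. For a nonempty closed convex $Q\subset C$, let $z_Q(\xi)$ be the minimizer of $\psi(\xi,\cdot)$ on $Q$. It is continuous in $\xi$. Define
$$\Phi(Q)=\pi^{-d/2}\int_Ee^{-\psi(\xi,z_Q(\xi))}d\xi.$$
We have $\psi(\xi,z)\ge\operatorname{dist}(\xi,\Pi)^2$. Also $\psi(\xi,z)\le\|\xi-y\|^2+\delta^2$ if $y\in\Pi$ is within $\delta$ of $z$. Hence
$$e^{-\delta^2}\le\Phi(Q)\le W(\Pi).\tag{2.3}$$

Normalize the integrand to a log-concave probability measure $\nu$. Let $\bar\xi$ be its mean, and define the centre of $Q$ by
$$c(Q)=\int z_Q\,d\nu\in Q.$$
Let $\|v\|=1$, and suppose that $Q'=\{z\in Q:\langle v,z-c(Q)\rangle\ge2\}$ is nonempty. We claim that
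$$\Phi(Q')\le e^{-1/4}\Phi(Q).\tag{2.4}$$

Put $b=\langle v,c(Q)-\bar\xi\rangle$ and
$$\Gamma(t)=\log\Big(\pi^{-d/2}\int_E\exp\max_{z\in Q}\big[t\langle v,z-\xi\rangle-\psi(\xi,z)-t^2/2\big]\,d\xi\Big).$$
The expression in square brackets equals
$$-\tfrac12\|z-\xi-tv\|^2-2\operatorname{dist}\big((\xi+z)/2,\Pi\big)^2,$$
which is jointly concave in $(z,\xi,t)$. Thus $\Gamma$ is finite and, by Lemma 1.3, concave. Taking $z=z_Q(\xi)$ and using Jensen's inequality, we get
$$\Gamma(t)\ge\Gamma(0)+tb-t^2/2,\qquad\forall t\in\mathbb R.$$
So the only possible supergradient of $\Gamma$ at $0$ is $b$, and therefore $\Gamma(2)\le\Gamma(0)+2b$.

Split the integral defining $\Phi(Q')$ into two parts. Since $Q'\subset Q$, Lemma 1.3 shows that the part over $\{\langle v,\xi-\bar\xi\rangle>0\}$ is at most $(1-e^{-1})\Phi(Q)$. For the remaining $\xi$ and all $z\in Q'$ we have $\langle v,z-\xi\rangle\ge2+b$, whence
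$$-\psi(\xi,z)\le\big[2\langle v,z-\xi\rangle-\psi(\xi,z)-2\big]-2-2b.$$
The second part is therefore at most $e^{\Gamma(2)-2-2b}\le e^{-2}\Phi(Q)$. As $1-e^{-1}+e^{-2}<e^{-1/4}$, this proves (2.4).

Now use the rule
$$Q_0=C,\qquad x_i=c(Q_{i-1}),\qquad Q_i=\{z\in Q_{i-1}:\langle v_i,z-x_i\rangle\ge2\},$$
naming $c(C)$ once the set is empty. If $n$ rounds are $2$-consistent, then $Q_n\ne\emptyset$, and (2.3), (2.4) give $n\le4(\log W(\Pi)+\delta^2)$. This proves (2.2).

**(II)** *For all $\sigma>0$,*
$$n(\sigma)\le K(1+\sigma^{-\kappa}).\tag{2.5}$$

Take $\delta=\sigma^{2/(2+\gamma)}$, so that
$$\delta^{-\gamma}=\delta^2/\sigma^2=\delta^{1-\gamma/2}/\sigma=\sigma^{-\kappa}.$$
Let $S\subset C$ be a $\delta$-net with $\log|S|\le b_1\delta^{-\gamma}$, and let $\Pi=\operatorname{conv}S$.

Suppose $\gamma<2$. The polytope $\Pi\subset C$ is the union of the convex sets $\Pi\cap B(s,\delta)$, $s\in S$. By Lemma 1.5, each has Gaussian width at most
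$$K\int_0^{2\delta}u^{-\gamma/2}du\le K\delta^{1-\gamma/2}.$$
The integral defining $W$ is subadditive under unions, so Lemma 1.4 gives
$$\log W(\Pi/\sigma)\le\log|S|+K\delta^{1-\gamma/2}/\sigma\le K\sigma^{-\kappa}.$$

If $\gamma>2$, then
$$w(\Pi)=w(S)\le K\int_0^\infty\min\{u^{-\gamma/2},\delta^{-\gamma/2}\}\,du\le K\delta^{1-\gamma/2},$$
and Lemma 1.4 gives the same bound. In both cases (2.5) follows from (2.2).

From now on, (E1) is used only through (2.5).

**(III)** *If $w_j\in C$, $\operatorname{dist}(w_j,\Omega)\to0$ and $\limsup_j\langle f(w_j)-w_j,x_*-w_j\rangle\le0$, then $w_j\to x_*$.*

Indeed, every cluster point $z$ lies in $\Omega$ and satisfies $\langle f(z)-z,x_*-z\rangle\le0$. Also $\langle f(x_*)-x_*,z-x_*\rangle\le0$. Adding the two inequalities gives $(1-\alpha)\|z-x_*\|^2\le0$, and the assertion follows by compactness.

Compactness also shows that, for fixed data, points of $C$ whose errors tend to $0$ approach $\Omega$.

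**(IV)** *The method for problem (1).*

Given $\varepsilon>0$, put $\sigma=\varepsilon/2$ and run the $\sigma$-rule for $n(\sigma)$ rounds. In round $i$ compute $Tx_i$ and $T_1x_i$.

If one of these points, say $y$, has $\|y-x_i\|>\varepsilon$, take $v_i=(y-x_i)/\|y-x_i\|$. Since $\|y-x_*\|\le\|x_i-x_*\|$, we have
$$\langle v_i,x_*-x_i\rangle\ge\tfrac12\|y-x_i\|>\sigma.$$
Otherwise put $x_i$ into a list $S_\varepsilon$, and let $v_i$ be the direction of $f(x_i)-x_i$, chosen arbitrarily if this vector is zero.

The rounds are not $\sigma$-consistent. Testing with $z=x_*$, we find $s_\varepsilon\in S_\varepsilon$ with
$$\langle f(s_\varepsilon)-s_\varepsilon,x_*-s_\varepsilon\rangle\le L\sigma.\tag{2.6}$$
In particular, $S_\varepsilon\ne\emptyset$. Let $w_\varepsilon$ be the fixed point of $P_{\operatorname{conv}S_\varepsilon}f$. The method outputs a point of $S_\varepsilon$ nearest to $w_\varepsilon$. Its error is at most $\varepsilon$, and it has made at most $K(1+\varepsilon^{-\kappa})$ calls. This gives the first bound in (2.1).

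Let $\varepsilon\to0$. The points of $S_\varepsilon$ approach $\Omega$ uniformly. So do those of $\operatorname{conv}S_\varepsilon$, because $\Omega$ is convex. By (2.6) and (III), $s_\varepsilon\to x_*$. Since
$$\langle f(w_\varepsilon)-w_\varepsilon,s_\varepsilon-w_\varepsilon\rangle\le0,$$
step (III) also gives $w_\varepsilon\to x_*$. The output is within $\|s_\varepsilon-w_\varepsilon\|$ of $w_\varepsilon$, so it converges to $x_*$.

**(V)** *Let $G:C\to C$ have Lipschitz constant at most $1-\mu$, where $0<\mu\le1$. A point of $C$ within distance $d$ of its fixed point can be found with at most $n(\sqrt\mu\,d/2)$ evaluations of $G$.*

Put $\sigma=\sqrt\mu\,d/2$ and run the $\sigma$-rule for $n(\sigma)$ rounds, with $v_i$ the direction of $Gx_i-x_i$. If $Gx_i=x_i$, stop. Otherwise consider
$$Z=\{z\in C:\|Gx_i-z\|^2\le(1-\mu)\|x_i-z\|^2\text{ for all }i\}.$$
This set contains the fixed point. For $z\in Z$,
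$$2\langle Gx_i-x_i,z-x_i\rangle\ge\|Gx_i-x_i\|^2+\mu\|z-x_i\|^2,$$
and hence $\langle v_i,z-x_i\rangle\ge\sqrt\mu\,\|z-x_i\|$. For $z,z'\in Z$ it follows that
$$\Big\langle v_i,\frac{z+z'}2-x_i\Big\rangle\ge\frac{\sqrt\mu}2\|z-z'\|\qquad\text{for all }i.$$
The rounds are not $\sigma$-consistent, so $\|z-z'\|<d$. Any point of $Z$ will do.

**(VI)** *The method for problem (2).*

For an integer $m\ge1$ put
$$\delta=m^{-1/\gamma},\qquad\varepsilon=\delta/m,\qquad\sigma_0=\delta/\sqrt m.$$
Then $\sigma_0^{-\kappa}=m$. Let $J\ge0$ be the least integer with $4^J\delta\ge\sqrt\delta$, and set
$$d_j=4^{J+1-j}\delta\quad(1\le j\le J+1),\qquad\mu_0=\varepsilon,\qquad\mu_j=\frac{8^{-(J+1-j)}}m\quad(1\le j\le J).$$
Start from the viscosity mapping
$$G_0x=T_1\big((1-\mu_0)x+\mu_0f(x)\big),\qquad x\in C.$$
For $j=1,\dots,J+1$, use (V) to find $u_j\in C$ within $d_j$ of the fixed point $z_{j-1}$ of $G_{j-1}$. If $j\le J$, define
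$$G_jx=(1-\mu_j)G_{j-1}x+\mu_ju_j.$$
Finally, apply $m$ steps of Lemma 1.2 to $G_J$, starting at $u_{J+1}$, and output the resulting point $x$.

Each evaluation of any $G_j$ costs one call. The Lipschitz constant of $G_0$ is at most $1-(1-\alpha)\mu_0$, and that of $G_j$ is at most $1-\mu_j$ for $j\ge1$. Moreover,
$$\sqrt{\mu_0}\,d_1\ge\sigma_0,\qquad\sqrt{\mu_j}\,d_{j+1}=\tfrac14\,2^{(J+1-j)/2}\sigma_0\quad(1\le j\le J).$$
By (2.5), the total number of calls is at most $K(J+1+m)\le Km$.

We estimate the error. For $1\le j\le J$,
$$(1-\mu_j)(z_j-G_{j-1}z_j)+\mu_j(z_j-u_j)=0.$$
Since $I-G_{j-1}$ is monotone and vanishes at $z_{j-1}$, we have $\langle z_j-u_j,z_j-z_{j-1}\rangle\le0$. Thus
$$\|z_j-u_j\|^2+\|z_j-z_{j-1}\|^2\le\|u_j-z_{j-1}\|^2\le d_j^2.$$
Lemma 1.2 gives $\|x-z_J\|\le d_{J+1}$ and $\|x-G_Jx\|\le2\varepsilon$. Summing the geometric series of the $d_j$, we obtain
$$\|x-u_j\|\le\tfrac43d_j\quad(1\le j\le J),\qquad\|x-z_0\|\le\tfrac43d_1\le\tfrac{16}3\sqrt\delta.\tag{2.7}$$

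Now iterate the identity
$$x-G_jx=(1-\mu_j)(x-G_{j-1}x)+\mu_j(x-u_j).$$
Since $\prod_{j=1}^J(1-\mu_j)\ge6/7$ and $\sum_{j=1}^J\mu_jd_j\le\varepsilon$, it yields
$$\|x-G_0x\|\le\tfrac76\big(2\varepsilon+\tfrac43\varepsilon\big)\le4\varepsilon.$$
Therefore $\|x-T_1x\|\le(4+L)m^{-1-1/\gamma}$, which gives the second bound in (2.1).

For convergence, note that $\|z_0-T_1z_0\|\le L\mu_0\to0$. Firm nonexpansiveness of $T_1$, applied to $(1-\mu_0)z_0+\mu_0f(z_0)$ and $x_*$, gives
$$\langle f(z_0)-z_0,x_*-z_0\rangle\le0.$$
So $z_0\to x_*$ by (III), and $x\to x_*$ by (2.7).

**(VII)** *The method for problem (3).*

Suppose that $y\in C$ satisfies $h(y)-\min_Ch\le\Delta$. We describe a phase which replaces $\Delta$ by $3\Delta/4$. Put
$$\ell=h(y)-\Delta/2,\qquad\sigma=\Delta^{1/(2+\kappa)},\qquad\tau=\min\{1,\Delta/(4\sigma^2)\},\qquad Q=C,$$
and start the $\sigma$-rule.

When its current point is $x_i$, call the oracle at $p=(1-\tau)y+\tau x_i$. Let $l$ be the tangent affine function of $h$ at $p$, and replace $Q$ by $Q\cap\{l\le\ell\}$. If $Q=\emptyset$, then $\min_Ch>\ell$, and the phase returns its starting point. Otherwise put $q=P_Qx_i$ and do one of the following.

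* If $\|q-x_i\|\ge\sigma$, give the rule the direction of $q-x_i$.
* If $\|q-x_i\|<\sigma$, keep $x_i$ and replace $y$ by $y'=(1-\tau)y+\tau q$.

Then repeat. While $Q\ne\emptyset$, any of its points shows that the rounds are $\sigma$-consistent. So the first alternative occurs fewer than $n(\sigma)$ times. In the second alternative,
$$h(y')\le l(y')+\tfrac12\|y'-p\|^2\le(1-\tau)h(y)+\tau\ell+\tfrac12\tau^2\sigma^2.$$
After $\lceil2/\tau\rceil$ such replacements,
$$h(y)-\ell\le e^{-2}\Delta/2+\tau\sigma^2/2<\Delta/4,$$
and the phase returns $y$. In either case the returned point has error at most $3\Delta/4$.

To initialize, minimize one tangent affine function over $C$. This gives a point with error at most $\Delta=(\operatorname{diam}C)^2/2$. By (2.5), each phase costs at most $K\Delta^{-\kappa/(2+\kappa)}$ calls. These costs form a geometric series, and $(2+\kappa)/\kappa=2+2/\gamma$. The third bound in (2.1) follows. $\square$

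**Theorem 2.2.** *Let $C$ satisfy (E1) and (E2) with $0<\gamma<2$. For every $N\ge1$ and every method with $N$ calls for problem (1), (2) or (3), there are data for which its error is at least*
$$kN^{-1/2-1/\gamma},\qquad kN^{-1-1/\gamma},\qquad kN^{-2-2/\gamma},\tag{2.8}$$
*respectively. One may take $\phi=0$ in problem (1), a variational inequality with a Lipschitz monotone operator in problem (2), and a quadratic function in problem (3).*

**Proof.** The geometric part of the proof is the following statement.

(P) *For every $m\ge1$ there are $c\in C$, an $m$-dimensional subspace $V$, and numbers $km^{-1/\gamma}\le\rho\le R\le Km^{-1/\gamma}$ such that*
$$P_V\big((C\cap B(c,R))-c\big)\supset V\cap B(0,\rho).$$

We prove (P) in steps (I)–(III) and deduce (2.8) from it in steps (IV)–(VI). Put $\beta=1-\gamma/2\in(0,1)$ and $D=C-C$.

**(I)** *Local Gaussian widths.*

Fix $\eta\in(0,1)$ with $b_2\eta^{-\gamma}\ge2b_1$. For small $R$, cover $C$ by at most $\exp(b_1R^{-\gamma})$ balls of radius $R$ with centres in $C$. By (E2), one of the centres $c$ satisfies
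$$\operatorname{Ent}(C\cap B(c,R),\eta R)\ge b_1R^{-\gamma}.$$
By Lemma 1.5 there is a finite set $S\subset(C\cap B(c,R))-c$ with
$$k_0R^\beta\le w(S)\le KR^\beta,\tag{2.9}$$
where $k_0>0$ does not depend on $R$. Let $E=\operatorname{span}S$, and let $g$ be a standard Gaussian vector of $E$.

We also need the following estimate. If $0<t\le1$ and $Y=Y(g)$ takes values in $D\cap E$, then
$$\mathbb E\|Y\|^2\le t^2\quad\Longrightarrow\quad\mathbb E\langle Y,g\rangle\le Kt^\beta.\tag{2.10}$$
Indeed, let $s$ be the support function of $D\cap E\cap B(0,t)$. Since $\operatorname{Ent}(D,2u)\le2b_1u^{-\gamma}$, Lemma 1.5 gives $\mathbb Es(g)\le Kt^\beta$. The function $s$ is $t$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}s(g)\le t^2$. As $D$ is convex and contains $0$,
$$\langle Y,g\rangle\le\max\{1,\|Y\|/t\}\,s(g).$$
The Cauchy–Schwarz inequality now proves (2.10).

**(II)** *For small $R$ there is a subspace $E_1\subset E$ with*
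$$\dim E_1\le KR^{-\gamma},\qquad w(P_{E_1}S)\ge\tfrac12k_0R^\beta.\tag{2.11}$$

Let $X(g)$ be the almost surely unique maximizer of $\langle\cdot,g\rangle$ on $S$, and define
$$Mv=\mathbb E[\langle g,v\rangle X(g)],\qquad v\in E.$$
The operator $M$ is the Hessian at $0$ of the smooth convex function $v\mapsto\mathbb E\max_{x\in S}\langle x,g+v\rangle$. It is therefore symmetric and positive semidefinite, and $\operatorname{tr}M=w(S)$.

Let $j\ge1$ be an integer, to be fixed independently of $R$. Let $E_1$ be spanned by the eigenvectors of $M$ with eigenvalues greater than $4^{-j}R^{2-\beta}$. Put $E_0=E\cap E_1^\perp$ and $M_0=MP_{E_0}$. By (2.9), with constants independent of $j$,
$$\dim E_1\le K4^jR^{-\gamma},\qquad\operatorname{tr}M_0^2\le K4^{-j}R^2.\tag{2.12}$$

The conditional expectation $X_0=\mathbb E[X\mid P_{E_0}g]$ takes values in $\operatorname{conv}S$. Its Hermite component of degree one is $M_0g$. For $|t|\le1/2$ put
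$$U_tX_0(g)=\mathbb E_{g'}X_0\big(tg+\sqrt{1-t^2}\,g'\big),$$
where $g'$ is an independent copy of $g$. The operator $U_t$ multiplies the Hermite component of degree $i$ by $t^i$, and $U_tX_0$ again takes values in $\operatorname{conv}S$.

By Bernstein's inequality, $|q'(0)|\le2j\max_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $j$. By the Hahn–Banach theorem there is a signed measure $\omega$ on $[-1/2,1/2]$, of total variation at most $2j$, with $\int q\,d\omega=q'(0)$ for these polynomials. Its positive and negative parts have the same mass, which is at most $j$. Hence
$$Y=\frac1j\int U_tX_0\,d\omega(t)$$
takes values in $D\cap E$.

The only Hermite component of $Y$ of degree at most $j$ is $M_0g/j$. Each higher component is that of $X_0$ multiplied by a number of modulus at most $2^{-j}$. Consequently,
$$\mathbb E\|Y\|^2\le\operatorname{tr}M_0^2+4^{-j}R^2\le K4^{-j}R^2,\qquad\mathbb E\langle Y,g\rangle=\frac{\operatorname{tr}M_0}j.$$
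By (2.10),
$$\operatorname{tr}M_0\le Kj2^{-j\beta}R^\beta.$$
Since $\beta>0$, we can fix $j$ so that the right side is at most $k_0R^\beta/2$. Then
$$w(P_{E_1}S)\ge\mathbb E\langle X,P_{E_1}g\rangle=\operatorname{tr}M-\operatorname{tr}M_0\ge\tfrac12k_0R^\beta.$$
Together with (2.12), this proves (2.11).

**(III)** *Proof of (P).*

For large $m$, choose $R$ by $R\sqrt m=k_0R^\beta/4$. Then $R$ is a constant multiple of $m^{-1/\gamma}$ and $\dim E_1\le Km$. For a Gaussian matrix $G:\mathbb R^m\to E_1$, Lemma 1.6 gives
$$\mathbb E\min_{\|u\|=1}\max_{x\in S}\langle Gu,x\rangle\ge R\sqrt m,\qquad\mathbb E\|G\|\le K\sqrt m.$$
Hence, with $\rho=R/K$, some nonzero $G$ satisfies
$$\max_{x\in S}\langle Gu,x\rangle\ge\rho\|G\|\|u\|\ge\rho\|Gu\|,\qquad\forall u\in\mathbb R^m.$$
This $G$ is injective. Its range $V$ has dimension $m$, and the separation theorem gives
$$P_V(\operatorname{conv}S)\supset V\cap B(0,\rho).$$
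This proves (P) for large $m$. For the remaining $m$, pass to a subspace of such a $V$ and adjust the constants.

For the rest of the proof put $n=N+1$, apply (P) with $m=2n$, and set $\theta=\rho/\sqrt n$. Orthonormal vectors $e_1,\dots,e_n\in V$ will be chosen while the method runs. Write
$$p_t(x)=\langle e_t,x-c\rangle\quad(1\le t\le n),\qquad p_0(x)\equiv\theta.$$
However they are chosen, (P) provides a point
$$\hat x\in C\cap B(c,R)\quad\text{with}\quad p_1(\hat x)=\dots=p_n(\hat x)=\theta.\tag{2.13}$$
We may assume that the method makes exactly $N$ calls, at points $x_1,\dots,x_N$. Denote its output by $x_n$.

**(IV)** *Problem (1).*

Take $\phi=0$. Then $T_r=P_C$ is known, so we may assume that all calls go to $T$. By (P), $H$ is infinite-dimensional. Choose a unit vector $e$ orthogonal to $V$ and to a finite $\theta/4$-net of $C-c$. Then $\zeta(x)=\langle e,x-c\rangle$ satisfies $|\zeta|\le\theta/4$ on $C$. Define
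$$Tx=x+\sum_{t=1}^n\big(p_{t-1}(x)-p_t(x)\big)e_t+\big(\tfrac34\theta-p_n(x)-\zeta(x)\big)_+e.$$
We have
$$p_t(Tx)=p_{t-1}(x),\qquad\zeta(Tx)=\max\{\zeta(x),\tfrac34\theta-p_n(x)\},$$
and the component orthogonal to $e_1,\dots,e_n,e$ is unchanged. Thus $T$ is nonexpansive. By (2.13), $T\hat x=\hat x$.

When $x_t$ is announced, choose a unit vector $e_t\in V$ orthogonal to $e_1,\dots,e_{t-1}$ and to $x_1-c,\dots,x_t-c$. This is possible because $2t-1<\dim V$. Then $p_s(x_t)=0$ for all $s\ge t$, so $Tx_t$ does not depend on $e_{t+1},\dots,e_n$. All answers can therefore be given consistently with the final mapping $T$.

At the output, $p_n(x_n)=0$. Hence
$$\|x_n-Tx_n\|\ge\tfrac34\theta-\zeta(x_n)\ge\theta/2\ge kN^{-1/2-1/\gamma}.$$

**(V)** *Problem (2).*

Define functions on $H$ recursively by
$$\Lambda_0=0,\qquad\lambda_t=(\theta-p_t-2\Lambda_{t-1})_+,\qquad\Lambda_t=\Lambda_{t-1}+\lambda_t.$$
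With $B=B(c,R)$, put
$$A_tx=x-P_Bx-\sum_{s=1}^t\lambda_s(x)e_s,\qquad0\le t\le n.$$
These operators are Lipschitz.

Write $[u]=u(x)-u(y)$ for the increment of a function between two given points. Since the positive part is firmly nonexpansive on $\mathbb R$,
$$-[\lambda_s][p_s]\ge[\lambda_s]^2+2[\lambda_s][\Lambda_{s-1}]=[\Lambda_s]^2-[\Lambda_{s-1}]^2.$$
Summing, and using firm nonexpansiveness of $A_0=I-P_B$, we get
$$\langle A_tx-A_ty,x-y\rangle\ge\big(\Lambda_t(x)-\Lambda_t(y)\big)^2+\|A_0x-A_0y\|^2.\tag{2.14}$$
In particular, $\phi_t(x,y)=\langle A_tx,y-x\rangle$ satisfies (A1)–(A4). Let $T_r^{(t)}$ be its resolvent on $C$. The final data will be $\phi=\phi_n$.

Let the $t$-th call be $(x_t,r_t)$, where $r_t\le1$, and treat the output as a call with $r_n=1$. Suppose that $e_s$ and the answers $z_s$ have been chosen for $s<t$. Compute
$$z_t'=T_{r_t}^{(t-1)}x_t.$$
Choose a unit vector $e_t\in V$ orthogonal to $z_t'-c$ and to all $e_s$ and $z_s-c$ with $s<t$. Give the answer $z_t=T_{r_t}^{(t)}x_t$.

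By the definition of the resolvent,
$$z_t=T_{r_t}^{(t-1)}\big(x_t+r_t\lambda_t(z_t)e_t\big).$$
Nonexpansiveness therefore gives
$$p_t(z_t)=\langle e_t,z_t-z_t'\rangle\le\lambda_t(z_t).$$
Since $\lambda_t\ge\theta-p_t-2\Lambda_{t-1}$, it follows that
$$2\Lambda_t(z_t)\ge\theta.\tag{2.15}$$
For $s>t$ we have $p_s(z_t)=0$, so (2.15) gives $\lambda_s(z_t)=0$. Thus $A_nz_t=A_tz_t$ and $z_t=T_{r_t}^{(n)}x_t$. All answers are consistent with $\phi_n$.

By (2.13), $\Lambda_n(\hat x)=0$ and $A_n\hat x=A_0\hat x=0$. Put $d=\operatorname{dist}(z_n,B)$. The resolvent inequality at $y=\hat x$, together with (2.14) and (2.15), gives
$$\langle x_n-z_n,z_n-\hat x\rangle\ge\langle A_nz_n,z_n-\hat x\rangle\ge\theta^2/4+d^2.$$
Also $\|z_n-\hat x\|\le d+2R$. Considering $d\le R$ and $d>R$ separately, we conclude that
$$\|x_n-T_1x_n\|\ge\frac{\theta^2/4+d^2}{d+2R}\ge\frac{\theta^2}{12R}=\frac{\rho^2}{12Rn}\ge kN^{-1-1/\gamma}.$$

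**(VI)** *Problem (3).*

Take
$$h=\frac18\sum_{t=1}^n(p_t-p_{t-1})^2.$$
This convex quadratic has a $1$-Lipschitz gradient, and $\min_Ch=h(\hat x)=0$. Choose the $e_t$ as in (IV). Then $h(x_t)$ and $\nabla h(x_t)$ do not depend on $e_{t+1},\dots,e_n$. Since $p_0=\theta$ and $p_n(x_n)=0$, the Cauchy–Schwarz inequality gives
$$h(x_n)\ge\frac{\theta^2}{8n}\ge kN^{-2-2/\gamma}.$$
This finishes the proof. $\square$

Theorems 2.1 and 2.2 give the exact orders for the three problems. They also show the exact cost of allowing $T$ to leave $C$, as it may in (1.2).

**Theorem 2.3.** *Let $C$ satisfy (E1) and (E2) with $0<\gamma<2$. The least worst-case residual $\|x-Tx\|$ attainable by a deterministic method with $N$ evaluations of $T$ has order*

(i) *$N^{-1/2-1/\gamma}$ for nonexpansive mappings $T:C\to H$ with $F(T)\ne\emptyset$;*

(ii) *$N^{-1-1/\gamma}$ for nonexpansive mappings $T:C\to C$.*

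**Proof.** Part (i) is problem (1) with $\phi=0$. For (ii), the error estimate in step (VI) of Theorem 2.1 uses only that $T_1:H\to C$ is nonexpansive, so it applies to $TP_C$. The lower bound follows from step (V) of Theorem 2.2, because $T_1$ maps $C$ into $C$. $\square$

For $\gamma<2$, none of the rates for problem (1) obtained above is attained by the scheme (1.2) with $\sum\alpha_n=\infty$, provided that $C$ has two distinct points $q,u$. Indeed, take $\phi=0$, $T\equiv q$ and $f\equiv u$. The error of $x_{n+1}$ is then $\alpha_n\|u-q\|$, which is not summable, whereas the bounds in (2.1) are summable.

Finally, we show that Theorem 2.2 does not extend to any $\gamma>2$.

**Theorem 2.4.** *For every $\gamma>2$ there are compact convex sets $C_1,C_2\subset\ell^2$, both satisfying (E1) and (E2) with exponent $\gamma$, such that:*

(i) *on $C_1$ the three orders in (2.1) are optimal;*

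(ii) *on $C_2$ the bounds (2.1) hold with $\gamma$ replaced by any $\gamma'\in(2,\gamma)$, with constants depending also on $\gamma'$.*

**Proof.** The ellipsoid
$$C_1=\Big\{x:\sum_jj^{2/\gamma}x_j^2\le1\Big\}$$
has entropy of order $\delta^{-\gamma}$ [9]. It contains an $m$-dimensional ball of radius $m^{-1/\gamma}$. So (P) holds, and steps (IV)–(VI) of Theorem 2.2 prove (i).

Let $(e_j)$ now be the standard basis of $\ell^2$, and put
$$X=\{0\}\cup\{\pm(\log(j+2))^{-1/\gamma}e_j:j\ge1\},\qquad C_2=\overline{\operatorname{conv}}\,X.$$
Counting the points of norm greater than $\delta$ shows that $X$ has entropy of order $\delta^{-\gamma}$. Hence $C_2$ satisfies (E2).

If $\Pi$ is the convex hull of a smallest $\delta$-net of $X$, then $C_2\subset\Pi+B(0,\delta)$. As in step (II) of Theorem 2.1, $w(\Pi)\le K\delta^{1-\gamma/2}$. Lemma 1.5 gives $\operatorname{Ent}(\Pi,\delta)\le K\delta^{-\gamma}$, so $C_2$ satisfies (E1).

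We claim that on $C_2$, for small $\sigma$,
$$n(\sigma)\le K\sigma^{-1}\sqrt{\log(1/\sigma)}.\tag{2.16}$$
This gives (2.5) for every $\kappa>1$, and then steps (III)–(VII) of Theorem 2.1 prove (ii).

To prove (2.16), note that $C_2$ lies in the unit ball of $\ell^1$. Let $d=\lceil\sigma^{-4}\rceil$, and let $O$ be the unit $\ell^1$ ball of $\mathbb R^d$, so that $w(O)\le\sqrt{2\log(2d)}$. Apply step (I) of Theorem 2.1 to $O$, with $\Pi=O$ and $\delta=0$. It gives a rule with no $\sigma/4$-consistent sequence of $n_0$ rounds, where
$$n_0\le K\sigma^{-1}\sqrt{\log(1/\sigma)}.$$
By reflection symmetry, its point $\tilde x_i$ vanishes in every coordinate in which all earlier received vectors vanish.

We simulate this rule, identifying coordinates of $\mathbb R^d$ with coordinates of $\ell^2$ only when they are first needed. Each $\tilde x_i$ is thus a point of $\ell^2$. Name $x_i=P_{C_2}\tilde x_i$ and receive $v_i$. If $\|x_i-\tilde x_i\|\le\sigma/2$, put $v_i'=v_i$. Otherwise let $v_i'$ be the direction of $x_i-\tilde x_i$. In both cases, for $z\in C_2$,
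$$\langle v_i,z-x_i\rangle\ge\sigma\quad\Longrightarrow\quad\langle v_i',z-\tilde x_i\rangle\ge\sigma/2.$$

Delete the coordinates of $v_i'$ of modulus less than $\sigma/8$. At most $64/\sigma^2$ coordinates remain, and the last inner product decreases by at most $\sigma/4$, because $\|z-\tilde x_i\|_1\le2$. If no coordinate remains, the rounds are already inconsistent. Otherwise identify any new coordinates with unused ones of $\mathbb R^d$, normalize the vector, and give it to the simulated rule.

For small $\sigma$ we have $64n_0/\sigma^2\le d$, so the simulation can last $n_0$ rounds. If some $z\in C_2$ made these rounds $\sigma$-consistent, its identified coordinates would form a point of $O$ making the simulated rounds $\sigma/4$-consistent. This is impossible, and (2.16) follows. $\square$

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems* 31 (2018).

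[2] M. Sh. Birman and M. Z. Solomjak, Piecewise polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* 73 (1967), 331–355.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* 63 (1994), 123–145.

[4] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[5] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985), 265–289.

[6] C. Guzmán, Open problem: the oracle complexity of smooth convex optimization in nonstandard settings, *Proc. Conference on Learning Theory* (2015).

[7] U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

[8] D. Kim, Accelerated proximal point method for maximally monotone operators, *Math. Program.* 190 (2021), 57–87.

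[9] A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959), 3–86.

[10] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* 149 (2015), 1–45.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021), 405–418.

[12] A. Liu, R. Paes Leme and J. Schneider, Optimal contextual pricing and extensions, *Proc. ACM–SIAM Symposium on Discrete Algorithms* (2021).

[13] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007), 307–358.

[14] V. D. Milman and G. Pisier, Gaussian processes and mixed volumes, *Ann. Probab.* 15 (1987), 292–304.

[15] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

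[17] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[18] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. International Conference on Machine Learning* (2022).

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[20] K. Sikorski, C. W. Tsay and H. Woźniakowski, An ellipsoid algorithm for the computation of fixed points, *J. Complexity* 9 (1993), 181–200.

[21] S. Takahashi and W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces, *J. Math. Anal. Appl.* 331 (2007), 506–515.

[22] R. A. Vitale, The Wills functional and Gaussian processes, *Ann. Probab.* 24 (1996), 2172–2178.

[23] *Proximal methods for equilibrium problem in Hilbert spaces* (the source paper), Theorems 2.1–2.3.
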